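\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\Var}{\operatorname{Var}}
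\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dvert}{\mathbin{\|}}
\newcommand{\tO}{\widetilde{O}}

\title{Perfect Sampling in $\widetilde O(d^{1/3})$ Queries\\ via Unadjusted Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees in KL and R\'enyi divergence show that the density of unadjusted Hamiltonian Monte Carlo (uHMC) is close to the target density on average. A subsequent Metropolis-adjusted phase reduces the discrepancy but does not remove it. We show that it can be removed entirely, at the cost of polylogarithmically many uHMC runs. For a strongly log-concave target on $\R^d$ with Lipschitz gradient and condition number $\kappa$, we give an algorithm that starts cold and returns a point whose law is \emph{exactly} the target. In expectation it uses $\tO(\kappa^2+\kappa^{4/3}d^{1/3})$ gradient evaluations and polylogarithmically many function evaluations. If the Hessian is Lipschitz in Frobenius norm, the dimension dependence improves to $d^{1/4}$. The proof has two parts. First, conditionally on the velocities that uHMC discards, its output has an explicit density, which is comparable to the target outside a rare set. Second, we prove a completion theorem: one sample from a strongly log-concave measure with an arbitrary rare set removed can be converted cheaply into an exact sample from the whole measure.
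\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Consider the problem of drawing a random point from a density $\nu\propto e^{-f}$ on $\R^d$, given access to $f$ and its gradient. Hamiltonian Monte Carlo (HMC) alternates between refreshing a velocity and integrating Hamilton's equations numerically. The integration error biases the unadjusted chain. A Metropolis filter removes this bias, but the adjusted chain is efficient only from a warm start.

This suggests a two-phase strategy, in which an unadjusted chain prepares the starting point of an adjusted one. Bou-Rabee, Mitra and Wibisono \cite{BMW26} stress that the first phase should be judged by the ratio of its density to $\nu$. They bound moments of this ratio for uHMC by combining Wasserstein contraction with a final regularizing step.

After both phases the ratio is close to one on average. It can still be far from one on rare events, and reducing the error requires a longer run. It is therefore natural to ask:
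\begin{center}
\emph{Can the ratio be made identically one, at essentially the cost of the unadjusted phase?}
\end{center}
An algorithm that achieves ratio one is called a \emph{perfect sampler}. The classical constructions \cite{PW96,Fil98} require a chain that preserves $\nu$ exactly, together with a certificate that copies started from all states have coalesced. Unadjusted HMC does not preserve $\nu$. Adjusted HMC at its efficient step size has states that it takes a very long time to leave; see, e.g., \cite{ZAC26}. In this work we show that the answer is nevertheless yes for smooth strongly log-concave targets.

\subsection{Main Results}

Let $\kappa$ be the condition number of $f$, and let $\tO$ hide powers of $\log(2\kappa d)$.

\begin{theorem*}[Corollaries~\ref{cor:strat} and~\ref{cor:verlet}]
Let $f\in C^2(\R^d)$ be strongly convex with Lipschitz gradient, and let an approximate minimizer be given. There is an algorithm whose output has law exactly $\nu$ and which uses, in expectation,
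\[
\tO\bigl(\kappa^2+\kappa^{4/3}d^{1/3}\bigr)\ \text{evaluations of }\nabla f
\qquad\text{and}\qquad \tO(1)\ \text{evaluations of }f .
\]
If $\nabla^2f$ is also Lipschitz in Frobenius norm, the dependence on the dimension improves to $\tO(d^{1/4})$.
\end{theorem*}

\noindent\textbf{Discarded velocities make the density explicit.}
The density of uHMC after several transitions is an intractable integral. Suppose, however, that we record the velocity at the end of each trajectory. The run can then be reversed from any endpoint, and volume preservation gives a formula for the conditional density of the output given the record (Lemma~\ref{lem:density}). The reversed run is itself a uHMC chain, so it forgets where it began. As a result, the logarithm of the conditional density ratio is essentially the total energy error. One accept/reject decision for the whole run then produces a sample from a density proportional to $a\nu$. Here $a:\R^d\to[0,1]$ is a random function that we can evaluate, and $a\ge1/4$ outside a very rare set.

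\medskip
\noindent\textbf{Why this is not yet exact.}
Rejection sampling would divide by $a$, but there is no useful lower bound on $a$. The region where $a$ is small is undersampled, and we do not know where it lies. Running a slow exact sampler with small probability does not help, because a slow sampler also visits this region rarely.

\medskip
\noindent\textbf{Completion.}
Our main technical result, Theorem~\ref{thm:completion}, restores the missing mass for an \emph{arbitrary} function $a$. From the current point we probe a Gaussian neighborhood of random scale, using one uHMC run. If the probe lands where $a$ is small, we start a slow chain that preserves the target exactly. This happens so rarely that its expected cost is negligible. Using stochastic localization, we show that every rare set is visible from its complement at some scale, whatever its shape. It follows that the resulting kernel moves \emph{every} point of $\R^d$ into the well-sampled region with inverse polylogarithmic probability. A Bernoulli factory then removes the remaining discrepancy.

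\medskip
\noindent\textbf{Summary of contributions.}
\begin{itemize}[noitemsep]
\item We bound the R\'enyi divergence of uHMC from a cold start by its energy error at stationarity (Theorem~\ref{thm:renyi}).
\item We show that the same energy condition yields a perfect sampler, with polylogarithmic overhead (Theorem~\ref{thm:perfect}).
\item We verify the condition for a stratified integrator without third derivatives, and for the Verlet integrator with them (Propositions~\ref{prop:strat} and~\ref{prop:verlet}).
\item We prove the completion theorem, which uses no structure of the missing set (Theorem~\ref{thm:completion}).
\end{itemize}

\subsection{Consequences of Exact Sampling}

\begin{itemize}[noitemsep]
\item \emph{Tails.} Every event has its correct probability, however small. R\'enyi divergences of all orders, including order $\infty$, vanish in both directions.
\item \emph{Independence.} Repeated calls give independent draws from $\nu$, so averages of integrable observables are unbiased.
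\item \emph{Privacy.} Any differential privacy guarantee for releasing a draw from $\nu$, including a pure one, holds for the output. This statement does not cover releasing the running time.
\end{itemize}

\subsection{Theoretical Context and Related Work}

Approximate sampling from smooth strongly log-concave targets has advanced quickly. The R\'enyi complexity in \cite{BMW26} scales as $d^{3/2}$, or $d^{3/4}$ with a final Langevin step. Zhang, Altschuler and Chewi \cite{ZAC26} obtain a warm start at cost $d^{1/4}$ when the Hessian is Lipschitz in Frobenius norm, matching the cost of adjusted HMC \cite{CG23}. Chen, Chewi, Rakhlin and Zhang \cite{CCRZ26} use rejection sampling on path space to reach high accuracy in R\'enyi divergence at cost $d^{1/3}$, or $d^{1/5}$ under the Frobenius condition. In total variation, $d^{1/4}$ queries suffice for high accuracy \cite{CCLZ26}, and $d^{o(1)}$ suffice for constant accuracy \cite{Ope26}. All these algorithms have a positive error. In particular, the likelihood ratio estimators in \cite{CCRZ26} are clipped, and the query bound diverges as the error tends to zero.

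Less is known about exact sampling. Rejection from a Gaussian envelope costs $\kappa^{d/2}$ queries. In fixed dimension, $O(\log(1+\kappa))$ queries suffice \cite{OW26}. General methods for continuous state spaces rely on coalescence \cite{MG98,FMMR00}, or on regeneration and Bernoulli factories \cite{AGT92,FH12,LDL14}. Couplings of HMC give unbiased estimators rather than exact samples \cite{HJ19}. We know of no earlier perfect sampler for this class of targets that uses $o(\sqrt d)$ queries.

Several of our tools are borrowed. Conditioning on the randomness of a reversed chain is the idea behind Fill's algorithm \cite{Fil98,FMMR00}. The use of energy errors as log-weights comes from nonequilibrium statistical mechanics \cite{Jar97,SCC13}. The pattern of contraction followed by one smoothing step is that of \cite{BMW26}. Bernoulli factories are combined with a uniform hitting probability in \cite{LDL14}, and a rarely used slow branch makes discrete samplers exact in \cite{GLMP24}. The new step is the construction of a kernel that is cheap on average and yet has a uniform hitting probability.

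\section{Preliminaries}

We write $\gamma_d=\mathcal N(0,I)$, $\mu(F)=\int F\,d\mu$, and $\|\cdot\|_p$ for $L^p$ norms. The letters $C$ and $c$ denote positive universal constants whose values may change. We set
\[
D\coloneqq C_0\kappa d,\qquad \Lambda\coloneqq\log D,\qquad R\coloneqq\kappa\sqrt d\,\Lambda,\qquad \BB\coloneqq\{x:\|x\|\le R\}.
\]
Here $C_0$ is a sufficiently large universal constant, chosen after all the others. For example, we may assume $C\Lambda^{-1/2}\le 1/8$ and $D^Ce^{-c\Lambda^2}\le1$. Algorithms use exact real arithmetic, exact oracles for $f$ and $\nabla f$, and exact draws from standard distributions. A \emph{$p$-coin} is a procedure that returns heads with probability $p$, independently at each call.

\subsection{Divergences and standard tools}\label{sec:tools}

For $q>1$, the R\'enyi divergence is $\sfR_q(\mu\dvert\nu)=\frac1{q-1}\log\nu((\mu/\nu)^q)$, and $\chi^2=e^{\sfR_2}-1$. The Orlicz norm of a real random variable is $\|X\|_{\psi_1}=\inf\{\lambda>0:\E e^{|X|/\lambda}\le2\}$. We use the following known facts.

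\begin{enumerate}[label=(F\arabic*)]
\item\label{F:orlicz} If $\|X\|_p\le\lambda p$ for all $p\ge1$, or if $\PP(|X|>t)\le e^{2-t/\lambda}$ for all $t\ge0$, then $\|X\|_{\psi_1}\le C\lambda$ \cite{Ver18}.
\item\label{F:gauss} For $\xi\sim\gamma_d$ and $p\ge1$, a locally Lipschitz $F$ satisfies $\|F(\xi)-\E F(\xi)\|_p\le C\sqrt p\,\bigl\|\|\nabla F(\xi)\|\bigr\|_p$ \cite{Pis86}. A matrix $A$ satisfies $\|\langle\xi,A\xi\rangle-\tr A\|_p\le C(\sqrt p\|A\|_{\mathsf F}+p\|A\|_{\mathsf{op}})$ \cite{Ver18}.
\item\label{F:slc} Under an $\alpha$-strongly log-concave measure, the mean squared distance to the mode is at most $d/\alpha$ \cite{DM19}. A $1$-Lipschitz function has variance at most $1/\alpha$, and exceeds its mean by $t$ with probability at most $e^{-\alpha t^2/2}$ \cite{BGL14}.
\item\label{F:mart} Martingale differences satisfy $\|\sum_j\Delta_j\|_p^2\le(p-1)\sum_j\|\Delta_j\|_p^2$ for $p\ge2$ \cite{Rio09}.
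\item\label{F:rwm} For an $\alpha$-strongly convex and $L$-smooth $C^2$ potential, random walk Metropolis with increments $\mathcal N(0,\sigma^2I)$ and $\sigma^2\le1/(Ld)$ has spectral gap at least $c\,\alpha\sigma^2$ \cite[Theorem~1]{ALPW24}.
\item\label{F:factory} Given a $p$-coin with unknown $p\le1/3$, one can simulate a $2p$-coin using at most $C$ flips in expectation \cite{Hub16}.
\item\label{F:loc} For $t\ge0$ and $z\in\R^d$, let $\nu_{t,z}(x)\propto\nu(x)e^{\langle z,x\rangle-t\|x\|^2/2}$. This is the conditional law of $X\sim\nu$ given that $z_t\coloneqq tX+\sqrt t\,\xi$ equals $z$, where $\xi\sim\gamma_d$ is independent of $X$. For strongly log-concave $\nu$, bounded $F$ and $t_1>0$,
\[
\Var_\nu F=\int_0^{t_1}\E\bigl\|\Cov_{\nu_{t,z_t}}(F(x),x)\bigr\|^2\,dt+\E\Var_{\nu_{t_1,z_{t_1}}}F .
\]
This is It\^o's isometry for the stochastic localization martingale \cite{Eld13,CE22}.
\end{enumerate}

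\subsection{Hamiltonian Monte Carlo}

Let $H(x,v)=f(x)+\frac12\|v\|^2$ and $\pi=\nu\otimes\gamma_d$. Fix the integration time $T=1/2$ and a step size $h=T/N$, where $N\ge2$ is an integer. For a \emph{node} $u\in[0,1]$, one integration step is the map $\Phi_u(x,v)=(x^+,v^+)$ given by
\[
\bar x=x+uhv,\qquad v^+=v-h\nabla f(\bar x),\qquad x^+=\bar x+(1-u)hv^+ .
\]
The \emph{(position) Verlet integrator} takes $u=1/2$ at every step. The \emph{stratified integrator} draws independent uniform nodes; it is a volume-preserving variant of the randomized schemes in \cite{SL19,BM25}. Each $\Phi_u$ is a composition of shears, hence a volume-preserving bijection. Its inverse is obtained by flipping the velocity, applying $\Phi_{1-u}$, and flipping the velocity again.

The $i$th uHMC transition draws $v_i\sim\gamma_d$ and a list $U_i$ of $N$ nodes, and sets
\[
(X_i,v_i')=\Psi_{U_i}(X_{i-1},v_i),
\]
where $\Psi_{U_i}$ is the composition of the $N$ steps. The \emph{total energy error} of $k$ transitions is
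\[
W\coloneqq\sum_{i=1}^k\bigl[H(X_i,v_i')-H(X_{i-1},v_i)\bigr].
\]

\section{The Record of Discarded Velocities}\label{sec:record}

We rescale space so that the gradient is $1$-Lipschitz.

\begin{assumption}\label{ass:f}
The potential $f:\R^d\to\R$ satisfies condition (a) and, where stated, condition (b).
\begin{itemize}[noitemsep]
\item[(a)] $f\in C^2$, $\kappa^{-1}I\preceq\nabla^2f\preceq I$, and the minimizer of $f$ has norm at most $1$.
\item[(b)] $f\in C^3$ and $\|\nabla^3f(x)[w]\|_{\mathsf F}\le L_H\|w\|$ for all $x,w\in\R^d$.
\end{itemize}
\end{assumption}

The condition on the minimizer can be arranged by gradient descent and a translation. By (a) and \ref{F:slc}, we have $\|\nabla f(x)\|\le1+\|x\|$ and $\nu(\BB^c)\le e^{-c\Lambda^2}$.

Given a tolerance $\epsilon\in(0,1/4]$, set
\begin{equation}\label{eq:params}
s\coloneqq\Bigl(\frac{c_1\epsilon}{\kappa d}\Bigr)^4,\qquad k\coloneqq\lceil100\,\kappa\log(1/s)\rceil,
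\end{equation}
where $c_1$ is a small universal constant. Throughout, $\zeta\sim\gamma_d$ is an independent Gaussian vector.

\begin{definition}[Burn-in law]
We denote by $\rho$ the law of $X_k+s\zeta$ when uHMC starts at $X_0=0$.
\end{definition}

\begin{definition}[Forward run and record]
A forward run from $x$ sets $X_0=x+s\zeta$, performs $k$ transitions, and outputs $Y=X_k$. Its record is $\omega=(x,U,v')$, where $U=(U_i)_{i\le k}$ and $v'=(v_i')_{i\le k}$.
\end{definition}

Given a record and \emph{any} $y\in\R^d$, we can run backward. Put $y_k=y$ and
\[
(y_{i-1},v_i(y))=\Psi_{U_i}^{-1}(y_i,v_i'),\qquad i=k,\dots,1.
\]
Let $B(y)=y_0$ and $\cK(y)=\frac12\sum_i(\|v_i(y)\|^2-\|v_i'\|^2)$. Both depend on the record only through $(U,v')$. Define the \emph{log-weight}
\[
\cW_\omega(y)\coloneqq f(x)-f(y)+\cK(y)+\frac{\|x-B(y)\|^2-\|x-B(0)\|^2}{2s^2}.
\]
Evaluating it takes $O(k/h)$ gradients and two values of $f$.

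Let $\QQ$ be the law on records under which $U$ consists of fresh nodes, $v'\sim\gamma_d^{\otimes k}$ is independent of $U$, and $x=B(0)+s\zeta$. Both node distributions are symmetric about $1/2$. Hence, under $\QQ$, the backward run from any fixed point is a uHMC chain. In particular, $x\sim\rho$ under $\QQ$.

The following three lemmas are proved in Appendix~\ref{app:record}. The first is the familiar contraction estimate (compare \cite{CV22,BM25}), valid for every choice of nodes.

\begin{lemma}\label{lem:contract}
For any list of $N$ nodes, the position $\mathsf q(x,v)$ at the end of the trajectory satisfies
\[
\|\mathsf q(x,v)-\mathsf q(y,v)\|\le e^{-1/(50\kappa)}\|x-y\|,\qquad \|\mathsf q(x,v)\|\le\|x\|+\|v\|+1 .
\]
\end{lemma}

\begin{lemma}\label{lem:density}
If a forward run starts from a point $x$ with density $\mu$, then $(\omega,Y)$ has law
\[
\frac{\mu(x)}{\nu(x)}\,e^{-\cW_\omega(y)}\,\QQ(d\omega)\,\nu(dy).
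\]
\end{lemma}

Thus the conditional density of $Y$ given $\omega$ is proportional to $e^{-\cW_\omega}\nu$, whatever $\mu$ is.

\begin{lemma}\label{lem:weight}
Let $W$ be the total energy error of $k$ transitions started from $X_0\sim\nu$. Under $\QQ\otimes\nu$, the variable $\cW=\cW_\omega(y)$ satisfies $\|\cW\|_{\psi_1}\le\|W\|_{\psi_1}+\epsilon/2$.
\end{lemma}

\section{Main Results and Examples}

Let $\cF$ be the class of potentials that satisfy Assumption~\ref{ass:f}(a), or the class that satisfy (a) and (b), with given parameters. Our theorems require one property of the integrator.

\begin{assumption}\label{ass:energy}
For the tolerance $\epsilon$, with $k$ as in \eqref{eq:params}, the following holds for every potential in $\cF$: the total energy error of $k$ transitions started from the target satisfies $\|W\|_{\psi_1}\le\epsilon/2$.
\end{assumption}

\subsection{Guarantee in R\'enyi Divergence}

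Although Assumption~\ref{ass:energy} concerns a stationary start, it controls the cold-start law $\rho$. We prove the following theorem in Appendix~\ref{app:record}.

\begin{theorem}\label{thm:renyi}
Let $f\in\cF$ and suppose Assumption~\ref{ass:energy} holds. Then $\sfR_q(\rho\dvert\nu)\le Cq\epsilon^2$ for $2\le q\le1/(2\epsilon)$.
\end{theorem}

\subsection{Perfect Sampling}

For a record $\omega$, define
\[
a_\omega(y)\coloneqq\one_\BB(y)\min\{1,e^{-\cW_\omega(y)}\}.
\]
The sampler is Algorithm~\ref{alg:main}. It calls the completion procedure constructed in Section~\ref{sec:completion}.

\begin{algorithm}[ht]
\caption{Perfect sampling via uHMC}\label{alg:main}
\begin{algorithmic}[1]
\REPEAT
\STATE Draw $x\sim\rho$.
\STATE Perform a forward run from $x$, obtaining $(\omega,Y)$.
\STATE With probability $\one_\BB(Y)\min\{1,e^{\cW_\omega(Y)}\}$, call the completion procedure on $(a_\omega,Y)$.
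\UNTIL{the completion procedure returns a point $X$}
\STATE \textbf{Output:} $X$
\end{algorithmic}
\end{algorithm}

Our main result is the following theorem. We describe the key steps in Section~\ref{sec:completion} and finish the proof in Appendix~\ref{app:perfect}.

\begin{theorem}\label{thm:perfect}
Let $f\in\cF$ and suppose Assumption~\ref{ass:energy} holds with $\epsilon=\Lambda^{-2}$, so that $k=O(\kappa\Lambda)$. Then Algorithm~\ref{alg:main} terminates almost surely, and its output has law exactly $\nu$. In expectation it uses $O(\Lambda^9)$ evaluations of $f$ and $O(\Lambda^9k/h)$ evaluations of $\nabla f$.
\end{theorem}

\subsection{Examples}

The two propositions below are proved in Appendix~\ref{app:energy}. The corollaries follow from Theorem~\ref{thm:perfect} by taking the largest admissible step size.

\subsubsection{Lipschitz gradient with the stratified integrator}

\begin{proposition}\label{prop:strat}
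Under Assumption~\ref{ass:f}(a), the stratified integrator satisfies Assumption~\ref{ass:energy} if
\[
h\le c\min\Bigl\{\frac\epsilon k,\ \Bigl(\frac{\epsilon^2}{kd}\Bigr)^{1/3}\Bigr\}.
\]
\end{proposition}

\begin{corollary}\label{cor:strat}
Under Assumption~\ref{ass:f}(a), an exact sample from $\nu$ can be drawn with an expected $\tO(\kappa^2+\kappa^{4/3}d^{1/3})$ evaluations of $\nabla f$ and $\tO(1)$ evaluations of $f$.
\end{corollary}

\subsubsection{Lipschitz Hessian with the Verlet integrator}

\begin{proposition}\label{prop:verlet}
Under Assumption~\ref{ass:f}(a)--(b), the Verlet integrator satisfies Assumption~\ref{ass:energy} if
\[
h\le c\min\Bigl\{\frac\epsilon k,\ \Bigl(\frac{\epsilon}{(1+L_H)k\sqrt d}\Bigr)^{1/2}\Bigr\}.
\]
\end{proposition}

\begin{corollary}\label{cor:verlet}
Under Assumption~\ref{ass:f}(a)--(b), an exact sample from $\nu$ can be drawn with an expected $\tO(\kappa^2+\kappa^{3/2}(1+L_H)^{1/2}d^{1/4})$ evaluations of $\nabla f$ and $\tO(1)$ evaluations of $f$.
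\end{corollary}

\section{Key Steps for Bounding the Energy Error}

Let $\mathsf e_u\coloneqq H\circ\Phi_u-H$ be the energy error of one step, and let $\bar{\mathsf e}\coloneqq\int_0^1\mathsf e_u\,du$. Put $d_p\coloneqq\sqrt{p(d+p)}$. We prove the following lemma in Appendix~\ref{app:energy}. Estimates similar to part (iii) are known for the velocity Verlet integrator \cite{CG23,Obe26}.

\begin{lemma}\label{lem:onestep}
Suppose $h^2\sqrt d\le c$. The following bounds hold in $L^p(\pi)$ for $p\ge1$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\|\mathsf e_u\|_p\le Ch^2d_p$ for every $u\in[0,1]$.
\item $\|\bar{\mathsf e}\|_p\le C\bigl(h^3d_p+h^4(d+p)\bigr)$.
\item Under Assumption~\ref{ass:f}(b), $\|\mathsf e_{1/2}\|_p\le C(1+L_H)h^3p\sqrt d$ for $p\le d$.
\end{enumerate}
\end{lemma}

For the stratified integrator, the centered errors form a martingale. Over $k/(2h)$ steps they accumulate to order $\sqrt{kh^3d}$, which explains the exponent $1/3$. The chain does not remain stationary. However, as long as the accumulated error is at most $t$, its law is bounded by $e^t\pi$. A stopping argument therefore allows us to apply Lemma~\ref{lem:onestep} at every step.

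\section{Key Steps for Obtaining Exact Samples}\label{sec:completion}

Throughout this section the hypotheses of Theorem~\ref{thm:perfect} hold. Let $a:\R^d\to[0,1]$ be any measurable function that vanishes outside $\BB$, and put
\[
\delta(a)\coloneqq\nu\{a<1/4\},\qquad \theta\coloneqq\Lambda^{-3},\qquad t_1\coloneqq D^{C_1},\qquad \ell\coloneqq D^{C_2}.
\]
The universal exponents $C_1$ and $C_2$ are fixed in Appendix~\ref{app:completion}.

We need approximate samples from the measures $\nu_{t,z}$ of \ref{F:loc}. Let $t\le t_1$ and $\|z\|\le2(1+t)R$, and let $f_{t,z}$ be the potential of $\nu_{t,z}$. In $O(\kappa\Lambda)$ steps, gradient descent from the origin finds a point $\hat x$ within $(1+t)^{-1/2}$ of the minimizer of $f_{t,z}$. The function $x\mapsto f_{t,z}(\hat x+x/\sqrt{1+t})$ then belongs to $\cF$. Let $\rho_{t,z}$ be its burn-in law, mapped back to the original coordinates.

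By Theorem~\ref{thm:renyi}, the pairs $(\tilde\mu,\mu)=(\rho,\nu)$ and $(\rho_{t,z},\nu_{t,z})$ satisfy $\chi^2(\tilde\mu\dvert\mu)\le C\Lambda^{-4}\le\theta/4$. For $0\le F\le1$, Cauchy--Schwarz gives $|\tilde\mu(F)-\mu(F)|\le\frac12\sqrt{\theta\mu(F)}$. Hence
\begin{equation}\label{eq:compare}
\tilde\mu(F)^2\le2\mu(F),\qquad\text{and}\qquad \tilde\mu(F)\ge\tfrac12\mu(F)\quad\text{if }\mu(F)\ge\theta .
\end{equation}
An \emph{operation} means one evaluation of $f$, one flip of an $a(x)$-coin at a chosen point $x$, or one draw from $\rho$ or from some $\rho_{t,z}$.

\begin{theorem}[Completion]\label{thm:completion}
There is a randomized procedure that, given $(a,y)$, either returns a point or fails, with the following properties. Let $\mathbf C_a(y,A)$ be the probability that it returns a point of $A$, and let $\mathsf{cost}_a(y)$ be its expected number of operations. Then
\[
\int a(y)\,\mathbf C_a(y,\cdot)\,\nu(dy)=\lambda(a)\,\nu,\qquad
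\int a(y)\,\mathsf{cost}_a(y)\,\nu(dy)\le C\Lambda^2+D^C\delta(a)^{1/4},
\]
where $\lambda(a)\coloneqq\rho(a)^2/(4\Lambda^7)$. Moreover, $\lambda(a)\ge c\Lambda^{-7}$ if $\delta(a)\le1/2$.
\end{theorem}

The first identity holds for \emph{every} $a$; only the efficiency depends on $\delta(a)$. This matters because the sampler cannot certify that $\delta(a_\omega)$ is small. We now construct the procedure. The theorem and the lemmas of this section are proved in Appendix~\ref{app:completion}.

\subsection{A Smoothed Indicator of the Missing Set}

Let $\bG$ be the independence Metropolis kernel for $\nu$ with proposal $\mathcal N(0,2\kappa I)$. Let $\bM$ be the random walk Metropolis kernel for $\nu$ with increments $\sigma\xi$, where $\xi\sim\gamma_d$ and $\sigma\coloneqq1/(4R\sqrt d)$. With $m\coloneqq\lceil\Lambda^2\rceil$, define
\[
\bar a(x)\coloneqq\frac14\,\E\Bigl[a(x+\sigma\xi)\Bigl(1-\frac{\|\xi\|}{2\sqrt d}\Bigr)_+\Bigr],\qquad b\coloneqq(1-\bar a)^m .
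\]
The function $b$ is close to one deep inside the missing set. A $b(x)$-coin costs $m$ operations.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\bG(y,\BB)\ge1/2$ for all $y\in\R^d$.
\item For each $x\in\BB$ there is a probability density $q_x$ with respect to $\nu$ such that $\bM(x,\cdot)\ge\frac18q_x\nu$ and $\log q_x\le D^C$.
\item $1-b\le m\,\bM a$, and $|b(x)-b(x')|\le D^C\|x-x'\|/(1+\|x\|)$ for all $x,x'$.
\item $\nu(b)\le e^{-m/64}+8\sqrt{\delta(a)}$.
\end{enumerate}
\end{lemma}

\subsection{A Rarely Triggered Slow Chain}

Define a probability measure on scales by
\[
\mathfrak m(dt)\coloneqq\frac1Z\Bigl(\frac{\one_{[0,t_1]}(t)\,dt}{\kappa^{-1}+t}+\delta_{t_1}(dt)\Bigr),\qquad Z=1+\log(1+\kappa t_1)\le C\Lambda .
\]
Let $\Pi$ be the law of $w=(x,t,z)$, where $x\sim\nu$, $t\sim\mathfrak m$ and $\xi\sim\gamma_d$ are independent and $z=tx+\sqrt t\,\xi$. Put $\beta(t,z)\coloneqq\nu_{t,z}(b)$. Put $\tilde\beta(t,z)\coloneqq\rho_{t,z}(b)$ if $\|z\|\le2(1+t)R$, and $\tilde\beta(t,z)\coloneqq1$ otherwise. The \emph{trigger} is
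\[
\tau(x,t,z)\coloneqq\tfrac12\bigl(b(x)+\tilde\beta(t,z)\bigr).
\]
A $\tau$-coin costs at most $m+1$ operations. By \eqref{eq:compare} and Jensen's inequality,
\begin{equation}\label{eq:trigger}
\tau\ge\frac b2,\qquad \tau\ge\frac\theta4\ \text{ on }\{\beta\ge\theta\},\qquad \Pi(\tau)+\rho(b)\le C\sqrt{\nu(b)}+e^{-c\Lambda^2}.
\end{equation}
The last term bounds the $\Pi$-probability that $\|z\|>2(1+t)R$.

Let $\bK$ be the $\Pi$-reversible kernel that makes one of two moves with equal probability. The first move redraws $(t,z)$ given $x$. The second updates $x$ by one random walk Metropolis step for $\nu_{t,z}$, with increment variance $1/((1+t)d)$ per coordinate.

Let $\bJ$ propose $w'\sim\bK(w,\cdot)$ and accept with probability $\tau(w')$. It is reversible for the finite measure $\tau\Pi$, with Dirichlet form
\[
\cE(\psi)=\frac12\iint\bigl(\psi(w)-\psi(w')\bigr)^2\,\tau(w)\tau(w')\,\Pi(dw)\,\bK(w,dw').
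\]
The measure $\tau\Pi$ may have many well-separated components, so $\bJ$ need not mix. The next lemma is the substitute for mixing. It says that any nearly stationary distribution of $\bJ$ puts noticeable mass outside the missing set.

\begin{lemma}\label{lem:escape}
Suppose $\nu(b)\le1/8$. Every bounded measurable $\psi$ with $\Pi(\tau\psi^2)=1$ satisfies
\[
C\Lambda^4\,\Pi\bigl((1-b)\,\tau\psi^2\bigr)+D^C\,\cE(\psi)\ge\frac12 .
\]
\end{lemma}

We now define two kernels on $\R^d$.
\begin{itemize}[noitemsep]
\item $\bP_{\mathsf{loc}}$: from $x$, draw $(t,z)$ given $x$ and flip a $\tau(x,t,z)$-coin. On tails, stay at $x$. On heads, draw $r$ uniformly from $[0,\ell]$, run $\bJ$ for a Poisson$(r)$ number of steps, and return the position.
\item $\bP_{\mathsf{glob}}$: flip a $\rho(b)$-coin. On tails, stay. On heads, run $\bM$ for a Poisson$(\ell)$ number of steps.
\end{itemize}
Both are $\nu$-reversible. For $\bP_{\mathsf{loc}}$, this holds because the joint law of the initial and final triples is symmetric on each outcome of the coin. The kernel $\bP_{\mathsf{glob}}$ is needed only when the missing set is not rare. Set
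\[
\bP_0\coloneqq\tfrac12(\bP_{\mathsf{loc}}+\bP_{\mathsf{glob}}),\qquad \bP\coloneqq\bG\bM\bP_0\bM,\qquad \bP^*=\bM\bP_0\bM\bG .
\]
Moves are applied from left to right, and $\bP^*$ is the adjoint of $\bP$ in $L^2(\nu)$.

\begin{lemma}\label{lem:hit}
For every $y\in\R^d$, we have $\bP a(y)\ge\Lambda^{-7}\nu(a)$. From a point with law $\nu$, one step of $\bP$ or of $\bP^*$ takes at most $C\Lambda^2+D^C\delta(a)^{1/4}$ operations in expectation.
\end{lemma}

\subsection{The Completion Procedure}

One step of $\bP^*$ transforms the measure $a\nu$ into $(\bP a)\nu$. By Lemma~\ref{lem:hit} and \eqref{eq:compare}, we have $\bP a\ge2\lambda(a)$ everywhere, so rejection sampling becomes possible. Given $(a,y)$, the procedure is:
\begin{enumerate}[noitemsep]
\item Draw $X\sim\bP^*(y,\cdot)$.
\item Return $X$ with probability $\lambda(a)/\bP a(X)$, and fail otherwise.
\end{enumerate}
Neither $\lambda(a)$ nor $\bP a(X)$ is known. We have a coin for each, and Appendix~\ref{app:completion} shows that this suffices to carry out step~2 exactly.

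\section{Discussion}

We have shown that a bound on the energy error of uHMC is enough for exact sampling, with polylogarithmic overhead. Table~\ref{tab} compares the result with earlier guarantees. Under a Lipschitz gradient, the dimension exponent equals that of the high-accuracy R\'enyi sampler of \cite{CCRZ26}. Under the Frobenius condition, it equals that of warm-started adjusted HMC.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
\textbf{Guarantee} & \textbf{Queries} & \textbf{Assumption~\ref{ass:f}} & \textbf{Reference}\\
\midrule
$\mathsf{TV}\le1/10$ & $d^{o(1)}$ & (a), $\kappa=2$ & \cite{Ope26}\\
$\mathsf{TV}\le\eta$ & $d^{1/4}\operatorname{polylog}(1/\eta)$ & (a) & \cite{CCLZ26}\\
$\sfR_q\le\eta$ & $d^{3/4}/\eta^{3/4}$ & (a) & \cite{BMW26}\\
$\sfR_q\le\eta$ & $d^{1/3}\operatorname{polylog}(1/\eta)$ & (a) & \cite{CCRZ26}\\
$\chi^2\le\eta$ & $d^{1/4}\operatorname{polylog}(1/\eta)$ & (a)--(b) & \cite{ZAC26}\\
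$\sfR_q\le\eta$ & $d^{1/5}\operatorname{polylog}(1/\eta)$ & (a)--(b) & \cite{CCRZ26}\\
\midrule
exact & $\kappa^{d/2}$ & (a) & rejection sampling\\
exact & $d^{1/3}$ & (a) & Corollary~\ref{cor:strat}\\
exact & $d^{1/4}$ & (a)--(b) & Corollary~\ref{cor:verlet}\\
\bottomrule
\end{tabular}
\caption{Query complexities at fixed $\kappa$, $L_H$ and $q$, omitting factors logarithmic in $d$.}\label{tab}
\end{table}

The tail-sensitive bound of Theorem~\ref{thm:renyi} is used three times. It keeps the trigger rare, it provides a coin whose bias is at most a constant times $\nu(a)$, and it controls the factor $\rho/\nu$ in Lemma~\ref{lem:density}.

The result has limitations. The cost is bounded in expectation, and rare runs are much longer. The constants, the logarithmic factors and the dependence on $\kappa$ are not optimized, and we make no claim of practical efficiency. We also prove no lower bound. Approximate samplers attain smaller exponents, and we leave open whether exact sampling is possible with $\tO(d^{1/4})$ queries under Assumption~\ref{ass:f}(a) alone.

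\appendix

\section{Conditional Density and R\'enyi Divergence}\label{app:record}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $r_j=(j-1+u_j)h$ be the times at which the gradient is evaluated. The piecewise linear trajectory satisfies
\[
x(r)=x+rv-h\sum_{j=1}^N(r-r_j)_+\nabla f(x(r_j)),\qquad 0\le r\le T.
\]
The weights $c_j=h(T-r_j)$ satisfy $T^2/4\le\sum_jc_j\le T^2$.

Let $z(r)$ be the difference of the two trajectories, and let $g_j$ be the difference of their gradients at time $r_j$. By Assumption~\ref{ass:f}(a), $\langle z(r_j),g_j\rangle\ge\max\{\|g_j\|^2,\|z(r_j)\|^2/\kappa\}$. Put $A=\sum_jc_j\langle z(r_j),g_j\rangle$. By Cauchy--Schwarz,
\[
\|z(r)-z(0)\|\le\sum_jc_j\|g_j\|\le T\sqrt A\qquad\text{for all }r\le T.
\]
Expanding the square of $z(T)=z(0)-\sum_jc_jg_j$ gives
\[
\|z(T)\|^2\le\|z(0)\|^2-2A+3T^2A\le\|z(0)\|^2-A .
\]
Some $j$ satisfies $\|z(r_j)\|^2\le4\kappa A/T^2=16\kappa A$. Hence $\|z(0)\|\le5\sqrt{\kappa A}$, and the first claim follows.

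For $x=0$ we have $\max_r\|x(r)\|\le T\|v\|+T^2(1+\max_r\|x(r)\|)$, so $\|\mathsf q(0,v)\|\le\|v\|+1$. Together with the first claim, this gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Fix $x$ and $U$, and let $\varphi_s$ be the density of $\mathcal N(0,s^2I)$. The map $(X_0,v_1,\dots,v_k)\mapsto(Y,v_1',\dots,v_k')$ is a composition of $k$ volume-preserving bijections. Its inverse is the backward run. Therefore $(Y,v')$ has density
\[
\varphi_s(x-B(y))\prod_i\gamma_d(v_i(y))
=\varphi_s(x-B(0))\prod_i\gamma_d(v_i')\cdot\frac{\nu(y)}{\nu(x)}\,e^{-\cW_\omega(y)} .
\]
The first two factors on the right form the density of $(x,v')$ given $U$ under $\QQ$. Multiplying by $\mu(x)$ and by the law of $U$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Under $\QQ\otimes\nu$, the backward run from $y$ is a uHMC chain started from $\nu$. Its total energy error $W'=f(B(y))-f(y)+\cK(y)$ therefore has the same law as $W$. With $\Delta=B(0)-B(y)$,
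\[
\cW-W'=f(B(0)+s\zeta)-f(B(0)-\Delta)+\frac{\langle\zeta,\Delta\rangle}{s}+\frac{\|\Delta\|^2}{2s^2}.
\]
Lemma~\ref{lem:contract} and \eqref{eq:params} give $\|\Delta\|\le s^2\|y\|$ and $\|B(0)\|\le\sum_i(1+\|v_i'\|)$. Hence
\[
|\cW-W'|\le2s\Sigma^2,\qquad\text{where }\ \Sigma\coloneqq1+\|\zeta\|+\|y\|+\sum_i(1+\|v_i'\|).
\]
By \ref{F:slc} and $k\ge\kappa$, we have $\|\Sigma\|_{2p}\le Ck\sqrt{pd}$. So \ref{F:orlicz} gives
\[
\|\cW-W'\|_{\psi_1}\le Csk^2d\le C\kappa^2d\sqrt s\le\epsilon/2,
\]
provided $c_1$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
By Lemma~\ref{lem:density} with $\mu=\nu$, the measure $\PP_\nu\coloneqq e^{-\cW}(\QQ\otimes\nu)$ is a probability measure under which $x\sim\nu$. Since $x\sim\rho$ under $\QQ$, we obtain
\[
\frac{\rho(x)}{\nu(x)}=\E_{\PP_\nu}\bigl[e^{\cW}\mid x\bigr].
\]
Write $\E$ for expectation under $\QQ\otimes\nu$. Jensen's inequality gives $\nu((\rho/\nu)^q)\le\E e^{(q-1)\cW}$. By Taylor's theorem, for $q\ge2$ and $t\in\R$,
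\[
e^{(q-1)t}+(q-1)e^{-t}\le q+q(q-1)\,t^2e^{q|t|}.
\]
We have $\E e^{-\cW}=1$, and $\E e^{|\cW|/\epsilon}\le2$ by Lemma~\ref{lem:weight}. For $q\le1/(2\epsilon)$ it follows that $\E e^{(q-1)\cW}\le1+Cq(q-1)\epsilon^2$. Taking logarithms completes the proof.
\end{proof}

\section{Energy Error Bounds}\label{app:energy}

\subsection{Proof of Lemma~\ref{lem:onestep}}

\begin{proof}
We regard $g=\nabla f(x)$, $A=\nabla^2f(x)$ and $v$ as functions on phase space.

\emph{Moments under $\pi$.} For $|\lambda|\le1/2$, the map $x\mapsto x+\lambda g$ is a diffeomorphism. Moreover,
\[
f(x+\lambda g)\le f(x)+(\lambda+\tfrac12\lambda^2)\|g\|^2,\qquad \log\det(I+\lambda A)\ge\lambda\tr A-\lambda^2d.
\]
The change of variables formula therefore gives
\begin{equation}\label{eq:cov}
\nu\Bigl(\exp\bigl(\lambda(\tr A-\|g\|^2)-\tfrac12\lambda^2\|g\|^2\bigr)\Bigr)\le e^{\lambda^2d}.
\end{equation}
Taking $\lambda=-1/2$ and then applying Jensen's inequality, we find
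\begin{equation}\label{eq:grad}
\nu\bigl(e^{\eta\|g\|^2}\bigr)\le e^{2\eta d},\qquad 0\le\eta\le3/8 .
\end{equation}
By Cauchy--Schwarz, \eqref{eq:cov} and \eqref{eq:grad} imply $\nu(e^{\lambda(\tr A-\|g\|^2)/2})\le e^{\lambda^2d}$ for $|\lambda|\le1/2$. Hence $\|\tr A-\|g\|^2\|_p\le Cd_p$. Applying \ref{F:gauss} conditionally on $x$, we conclude that
\begin{equation}\label{eq:moments}
\bigl\|\|g\|^2+\|v\|^2\bigr\|_p\le C(d+p),\qquad
\bigl\|\langle v,Av\rangle-\|g\|^2\bigr\|_p+\|\langle v,Ag\rangle\|_p\le Cd_p .
\end{equation}

\emph{Partial steps.} For $|r|\le h$, define the volume-preserving bijection
\[
S_r(x,v)\coloneqq\bigl(x+rv,\ v-r\nabla f(x+rv)\bigr),
\]
and put $E_r\coloneqq H\circ S_r-H$. Then $\pi(e^{-E_r}F\circ S_r)=\pi(F)$ for all $F\ge0$. Differentiating in $r$ gives
\begin{equation}\label{eq:dE}
\partial_rE_r=-r\,\Gamma_r\circ S_r,\qquad \Gamma_r\coloneqq\langle v,Av\rangle-\|g\|^2+r\langle v,Ag\rangle ,
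\end{equation}
and $\|\Gamma_r\|_p\le Cd_p$ by \eqref{eq:moments}.

Let $t\ge1$. Since $E_0=0$, the event $\max_{|r|\le h}|E_r|>t$ implies
\[
t\le h\int_{-h}^h|\Gamma_r\circ S_r|\,\one\{|E_r|\le t\}\,dr .
\]
For $p=4t$, the right side has $L^p$ norm at most $Ch^2e^{t/p}d_p\le Ch^2\sqrt d\,t\le t/e$. By Markov's inequality, the event has probability at most $e^{-4t}$. Thus $\pi(e^{2|E_r|})\le C$. Cauchy--Schwarz and the identity $\pi(e^{-E_r}F\circ S_r)=\pi(F)$ now give
\begin{equation}\label{eq:transfer}
\|F\circ S_r\|_p+\|F\circ S_r^{-1}\|_p\le C\|F\|_{2p}\qquad\text{for all }F.
\end{equation}

\emph{Part (i).} Equations \eqref{eq:dE} and \eqref{eq:transfer} give $\|E_r\|_p\le Ch^2d_p$. Direct substitution shows that $\Phi_u=S_{(u-1)h}^{-1}\circ S_{uh}$. Hence $\mathsf e_u=E_{uh}-E_{(u-1)h}\circ\Phi_u$, and two more applications of \eqref{eq:transfer} prove (i).

\emph{Part (ii).} Let $g_u=\nabla f(x+uhv)$. The new position is $x+hv-(1-u)h^2g_u$. Expand $f$ at $x+hv$, and use $2\langle g_1,g_u\rangle=\|g_1\|^2+\|g_u\|^2-\|g_1-g_u\|^2$ together with $\|g_1-g_u\|\le h\|v\|$. This yields
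\[
\mathsf e_u=\bigl[f(x+hv)-f(x)-h\langle v,g_u\rangle\bigr]+\frac{h^2}2\bigl[u\|g_u\|^2-(1-u)\|g_1\|^2\bigr]+O\bigl(h^4(\|g\|^2+\|v\|^2)\bigr).
\]
The first bracket integrates to zero over $u$. The second integrates to $\int_0^1u(\|g_u\|^2-\|g_1\|^2)\,du$. Finally,
\[
\partial_r\|\nabla f(x+rv)\|^2=2\bigl(\langle v,Ag\rangle+r\langle g,Ag\rangle\bigr)\circ S_r .
\]
So \eqref{eq:moments} and \eqref{eq:transfer} give $\bigl\|\|g_u\|^2-\|g_1\|^2\bigr\|_p\le C(hd_p+h^2(d+p))$, which proves (ii).

\emph{Part (iii).} Let $r=h/2$. Then $\mathsf e_{1/2}=\hat{\mathsf e}\circ S_r$, where
\[
\hat{\mathsf e}(x,v)\coloneqq f(x+rv-r^2g)-f(x-rv-r^2g)-2r\langle v,g\rangle .
\]
This function is odd in $v$, so its conditional mean given $x$ is zero. By \eqref{eq:transfer} and \ref{F:gauss},
\[
\|\mathsf e_{1/2}\|_p\le C\sqrt p\,\bigl\|\|\nabla_v\hat{\mathsf e}\|\bigr\|_{2p}.
\]
Write $\mathcal T=\nabla^3f(x)$. Taylor's theorem gives
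\begin{align*}
\|\nabla_v\hat{\mathsf e}\|&\le2r^3\|g\|+r\|\nabla f(x+rv)+\nabla f(x-rv)-2g\|\\
&\le2r^3\|g\|+r^2\int_{-r}^r\bigl\|\mathcal T[v+r'g,v+r'g]\bigr\|\circ S_{r'}\,dr' .
\end{align*}
By \eqref{eq:transfer}, it suffices to bound each of $\|\mathcal T[v,v]\|$, $h\|\mathcal T[g,v]\|$ and $h^2\|\mathcal T[g,g]\|$ by $CL_H\sqrt{pd}$ in $L^{4p}$, for $p\le d$.

Given $x$, the first quantity has second moment
\[
\sup_{\|w\|=1}(\tr\mathcal T[w])^2+2\|\mathcal T\|_{\mathsf F}^2\le3L_H^2d,
\]
and its gradient in $v$ has norm at most $2L_H\|v\|$. So \ref{F:gauss} gives the bound. For the second, use $\|\mathcal T[g]\|_{\mathsf F}\le L_H\|g\|$, \ref{F:gauss} and \eqref{eq:moments}. The third has norm at most $CL_Hh^2d\le CL_H\sqrt d$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:strat} and~\ref{prop:verlet}}

\begin{proof}
For a large universal constant $C_3$, put
\[
\epsilon'\coloneqq C_3\bigl(kh+\sqrt{kh^3d}\bigr)\qquad\text{or}\qquad \epsilon'\coloneqq C_3\bigl(kh+(1+L_H)kh^2\sqrt d\bigr),
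\]
for the stratified or the Verlet integrator respectively. The step size conditions make $\epsilon'/\epsilon$ and $h^2\sqrt d$ as small as we wish. By \ref{F:orlicz}, it suffices to show that $\PP(|W|>t)\le e^{-t/\epsilon'}$ for all $t\ge2\epsilon'$.

There are $n=k/(2h)$ integration steps. Let $Z_{j-1}$ be the state from which step $j$ starts, after any refreshment. Let $W_j$ be the energy error accumulated in the first $j$ steps. For all $F\ge0$,
\[
\E\bigl[e^{-W_j}F(Z_j)\bigr]=\pi(F).
\]
This follows by induction, since each step preserves volume and each refreshment preserves $\pi$.

Fix $t\ge2\epsilon'$ and set $p=t/\epsilon'$, so that $p\ge\max\{2,t\}$. Let $I_j$ be the indicator that $|W_i|\le t$ for all $i<j$. The identity above gives
\begin{equation}\label{eq:stopped}
\|I_jF(Z_{j-1})\|_p\le e^{t/p}\|F\|_{L^p(\pi)}\le e\,\|F\|_{L^p(\pi)} .
\end{equation}
Consider the stopped sum $\widehat W=\sum_{j\le n}I_j\,\mathsf e_{u_j}(Z_{j-1})$. If $|W|>t$, then $|\widehat W|>t$. We bound $\|\widehat W\|_p$ using \eqref{eq:stopped} and Lemma~\ref{lem:onestep}.
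\begin{itemize}
\item If $p>d$, part (i) gives $\|\widehat W\|_p\le Cnh^2p\le Ckhp$ for both integrators.
\item If $p\le d$ and the integrator is Verlet, part (iii) gives $\|\widehat W\|_p\le C(1+L_H)kh^2\sqrt d\,p$.
\item If $p\le d$ and the integrator is stratified, the variables $I_j(\mathsf e_{u_j}-\bar{\mathsf e})(Z_{j-1})$ are martingale differences. By \ref{F:mart} and parts (i) and (ii),
\[
\|\widehat W\|_p\le C\sqrt{pn}\,h^2\sqrt{pd}+Cn\bigl(h^3\sqrt{pd}+h^4d\bigr)\le Cp\sqrt{kh^3d},
\]
where we used $kh\le1$ and $kh^3d\le1$.
\end{itemize}
In every case $\|\widehat W\|_p\le\epsilon'p/e=t/e$. Markov's inequality gives $\PP(|W|>t)\le e^{-p}$, as required.
\end{proof}

\section{Completion}\label{app:completion}

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
(i) With probability at least $1/2$, the proposal $x'$ satisfies $\|x'\|^2\le4\kappa d\le R^2$. On this event, if $y\in\BB$, the next state lies in $\BB$ whether or not $x'$ is accepted. If $y\notin\BB$, the logarithm of the acceptance ratio is
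\[
f(y)-f(x')+\frac{\|x'\|^2-\|y\|^2}{4\kappa}
\ge\frac{(\|y\|-1)^2}{2\kappa}-\frac{\|y\|^2}{4\kappa}-\frac{(\|x'\|+1)^2}2
\ge\frac{R^2}{8\kappa}-5\kappa d\ge0 ,
\]
so $x'$ is accepted.

(ii) Suppose that one of $x,x'$ lies in $\BB$ and that $\|x-x'\|\le2\sigma\sqrt d=1/(2R)$. Then $|f(x)-f(x')|\le1$, so $\bM$ accepts the move with probability at least $1/4$.

Let $q_x\nu$ be the law of $x+\sigma\xi$ conditioned on $\|\xi\|\le2\sqrt d$. This event has probability at least $3/4$, so $\bM(x,\cdot)\ge\frac18q_x\nu$. The Lebesgue density of $q_x\nu$ is at most $2\sigma^{-d}$. On its support, $\nu\ge(2\pi\kappa)^{-d/2}e^{-(R+2)^2/2}$, where $\pi$ denotes the numerical constant. Hence $\log q_x\le D^C$.

(iii) Since $a$ vanishes outside $\BB$, the acceptance bound in (ii) gives $\bM a\ge\bar a$. Therefore $1-b\le m\bar a\le m\bM a$.

The function $\bar a$ is the convolution of $a$ with a kernel whose gradient has $L^1$ norm at most $(1+\sqrt d)/\sigma$. So $b$ is $D^C$-Lipschitz, which proves the claim when $\|x\|\le2R+2$. Otherwise, note that $b=1$ outside the ball of radius $R+1$. Then either $b(x)=b(x')$, or $\|x-x'\|\ge\|x\|/2\ge(1+\|x\|)/4$.

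(iv) Let $\eta(x)=\PP(a(x+\sigma\xi)<1/4)$. The cutoff factor in the definition of $\bar a$ has mean at least $1/2$. Thus $\eta(x)\le1/4$ implies $\bar a(x)\ge1/64$, and so $\nu(b)\le e^{-m/64}+4\nu(\eta)$.

By convexity of $f$, the density of $\nu*\mathcal N(0,\sigma^2I)$ is at most $\nu\,e^{\sigma^2\|\nabla f\|^2/2}$. Cauchy--Schwarz and \eqref{eq:grad} then give $\nu(\eta)\le e^{\sigma^2d}\sqrt{\delta(a)}\le2\sqrt{\delta(a)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:escape}}

\begin{proof}
Write $\mathcal A=\Pi((1-b)\tau\psi^2)$ and $\cE=\cE(\psi)$. Let $\bar\psi(x)=\E_\Pi[\psi\mid x]$ and $F=b\bar\psi$, which is a function of $x$ alone. Subscripts $t,z$ refer to the measure $\nu_{t,z}$.

\emph{Step 1: reduction to $F$.} Since $\tau\ge b/2$, Jensen's inequality gives $\nu(b\bar\psi^2)\le2$. We bound the contributions of the two moves of $\bK$ to $\cE$ from below using \eqref{eq:trigger}, and for the second move also \ref{F:rwm}. This gives
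\begin{align}
\Pi\bigl((b\psi-F)^2\bigr)=\Pi\bigl(b^2\Var_\Pi(\psi\mid x)\bigr)&\le8\,\cE,\label{eq:move1}\\
\Pi\bigl(\one_{\beta\ge\theta}\Var_{t,z}\psi\bigr)&\le C\kappa d\,\theta^{-2}\,\cE .\label{eq:move2}
\end{align}
Using $1\le b^2+2(1-b)$, $\tau\le1$ and \eqref{eq:move1}, we obtain
\[
1=\Pi(\tau\psi^2)\le\Pi(b^2\psi^2)+2\mathcal A\le\nu(F^2)+8\cE+2\mathcal A .
\]
Also $\nu(F)^2\le\nu(b)\,\nu(b\bar\psi^2)\le1/4$. Therefore
\begin{equation}\label{eq:reduce}
\tfrac34\le\Var_\nu F+8\cE+2\mathcal A .
\end{equation}
We expand $\Var_\nu F$ by \ref{F:loc}, and split each expectation according to whether $\beta<\theta$.

\emph{Step 2: the integral on $\{\beta<\theta\}$.} Let $\mathsf u$ be a unit vector, and let $L(x)$ be $\langle\mathsf u,x\rangle$ minus its mean under $\nu_{t,z}$. By \ref{F:slc}, $\nu_{t,z}(L^4)\le C(\kappa^{-1}+t)^{-2}$. Two applications of Cauchy--Schwarz give
\[
\nu_{t,z}(FL)^2\le\nu_{t,z}(b\bar\psi^2)\,\nu_{t,z}(bL^2)\le\nu_{t,z}(b\bar\psi^2)\,\frac{C\sqrt\beta}{\kappa^{-1}+t}.
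\]
The supremum of the left side over $\mathsf u$ is $\|\Cov_{t,z}(F,x)\|^2$. For each $t$, the average of $\nu_{t,z}(b\bar\psi^2)$ over $z$ is $\nu(b\bar\psi^2)\le2$. This part therefore contributes at most $CZ\sqrt\theta\le C\Lambda^{-1/2}\le1/8$.

\emph{Step 3: the terminal term on $\{\beta<\theta\}$.} Fix $x$, let $z=t_1x+\sqrt{t_1}\,\xi$, and draw $X'\sim\nu_{t_1,z}$. The potential of $\nu_{t_1,z}$ is $t_1$-strongly convex, and its gradient at $x$ is $\nabla f(x)-\sqrt{t_1}\,\xi$. This bounds the distance from $x$ to the mode, and \ref{F:slc} gives
\[
\E\|X'-x\|\le\frac{1+\|x\|+\sqrt{t_1d}}{t_1}+\sqrt{\frac d{t_1}}\le3(1+\|x\|)\sqrt{\frac d{t_1}} .
\]
By Lemma~\ref{lem:basic}(iii), we can fix $C_1$ so that $\E|b(x)-\beta(t_1,z)|\le\theta$ for every $x$. Since $b(x)\one_{\beta<\theta}\le\theta+|b(x)-\beta|$, it follows that $b(x)\,\PP(\beta<\theta\mid x)\le2\theta$. Bounding the variance by the second moment, this part contributes at most
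\[
\int b(x)^2\,\bar\psi(x)^2\,\PP(\beta<\theta\mid x)\,\nu(dx)\le4\theta\le1/8 .
\]

\emph{Step 4: both terms on $\{\beta\ge\theta\}$.} By Cauchy--Schwarz and \ref{F:slc},
\[
\|\Cov_{t,z}(F,x)\|^2\le\frac{\Var_{t,z}F}{\kappa^{-1}+t}.
\]
By the definition of $\mathfrak m$, the remaining contribution is therefore at most $Z\,\Pi(\one_{\beta\ge\theta}\Var_{t,z}F)$. Write $F=\psi-(1-b)\psi-(b\psi-F)$. Using \eqref{eq:move2}, the bound $\tau\ge\theta/4$ on $\{\beta\ge\theta\}$, and \eqref{eq:move1} for the three terms, we get
\[
\Pi\bigl(\one_{\beta\ge\theta}\Var_{t,z}F\bigr)\le3\Bigl(C\kappa d\,\theta^{-2}\cE+\frac4\theta\mathcal A+8\cE\Bigr).
\]

Steps 2--4 give $\Var_\nu F\le\frac14+C\Lambda^4\mathcal A+D^C\cE$. Substituting into \eqref{eq:reduce} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hit}}

\begin{proof}
Write $\langle\cdot,\cdot\rangle_\nu$ for the inner product of $L^2(\nu)$. By Lemma~\ref{lem:basic}(i)--(ii), the first claim follows once we show
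\begin{equation}\label{eq:goal}
\langle q_x,\bP_0\bM a\rangle_\nu\ge c\Lambda^{-6}\nu(a)\qquad\text{for all }x\in\BB .
\end{equation}

\emph{Case $\nu(b)\le1/8$.} By Lemma~\ref{lem:basic}(iii), it suffices to show that $\langle q_x,\bP_{\mathsf{loc}}(1-b)\rangle_\nu\ge c\Lambda^{-4}$. Start $\bP_{\mathsf{loc}}$ from the law $q_x\nu$, and let $p=\Pi(q_x\tau)$ be the probability of heads.

If $p\le1/4$, then $\nu(q_xb)\le1/2$. Since $1-\tau\ge(1-b)/2$, the outcome tails contributes at least $\frac12\nu(q_x(1-b)^2)\ge1/8$.

If $p>1/4$, condition on heads. After a Poisson$(r)$ number of steps, the state has density
\[
g_r=e^{r(\bJ-I)}(q_x/p)
\]
with respect to $\tau\Pi$, and $\log g_r\le D^C$. The entropy $\Pi(\tau g_r\log g_r)$ lies in $[0,D^C]$, because $\tau\Pi$ has mass at most one. It decreases at rate at least $4\cE(\sqrt{g_r})$, by the elementary inequality $(y-y')(\log y-\log y')\ge4(\sqrt y-\sqrt{y'})^2$. (If $g_r$ has zeros, apply this to $g_r+\eta$ and let $\eta\downarrow0$.) Thus
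\[
\frac1\ell\int_0^\ell\cE(\sqrt{g_r})\,dr\le\frac{D^C}{\ell}.
\]
Apply Lemma~\ref{lem:escape} to $\psi=\sqrt{g_r}$ and average over $r$. If $C_2$ is large enough, we obtain
\[
\frac1\ell\int_0^\ell\Pi\bigl((1-b)\,\tau g_r\bigr)\,dr\ge c\Lambda^{-4}.
\]
The left side is the mean of $1-b$ at the returned point, given heads. This proves \eqref{eq:goal} in the present case.

\emph{Case $\nu(b)>1/8$.} By \eqref{eq:compare}, $\rho(b)\ge1/16$. Put $g=e^{\ell(\bM-I)}q_x$. By \ref{F:rwm}, the spectral gap of $\bM$ is at least $D^{-C}$. Using Lemma~\ref{lem:basic}(ii), for $C_2$ large enough we have $\langle q_{x'},g\rangle_\nu\ge1/2$ for every $x'\in\BB$. The same lemma then gives $\bM g\ge1/16$ on $\BB$. By reversibility,
\[
\langle q_x,\bP_{\mathsf{glob}}\bM a\rangle_\nu\ge\rho(b)\,\langle\bM g,a\rangle_\nu\ge\frac{\nu(a)}{256},
\]
which proves \eqref{eq:goal}.

\emph{Cost.} Every factor of $\bP$ and $\bP^*$ preserves $\nu$. The two slow branches are therefore entered with total probability at most $\Pi(\tau)+\rho(b)$. Each takes $O(m\ell)$ operations in expectation, and the remaining work takes $O(m)$ operations. By \eqref{eq:trigger} and Lemma~\ref{lem:basic}(iv), the total is at most
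\[
Cm+Cm\ell\bigl(\delta(a)^{1/4}+e^{-c\Lambda^2}\bigr)\le C\Lambda^2+D^C\delta(a)^{1/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:completion}}

\begin{proof}
If $\nu(a)=0$, there is nothing to prove. Otherwise, fix $X$ and write $p=\bP a(X)$ and $\lambda=\lambda(a)$. By \eqref{eq:compare} and Lemma~\ref{lem:hit}, $p>0$ and
\[
\lambda\le\frac{\nu(a)}{2\Lambda^7}\le\frac p2 .
\]

\emph{Implementing step 2.} A $p$-coin is obtained by taking one step of $\bP$ from $X$ and flipping an $a$-coin at the endpoint. A $\lambda$-coin is obtained from $a$-coins at two independent draws from $\rho$, together with a coin of known bias $1/(4\Lambda^7)$.

We race the two coins, as in the two-coin algorithm \cite{GLR17}: repeatedly choose one of them uniformly and flip it, until heads appears. A race takes $2/(p+\lambda)$ flips in expectation. The $\lambda$-coin wins with probability $p_0=\lambda/(p+\lambda)\le1/3$. By \ref{F:factory}, we can simulate a $2p_0$-coin with $O(1)$ races in expectation.

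Draw $j\ge1$ with probability $2^{-j}$, and accept if $j$ independent $2p_0$-coins all show heads. The acceptance probability is
\[
\sum_{j\ge1}2^{-j}(2p_0)^j=\frac{p_0}{1-p_0}=\frac\lambda p .
\]

\emph{Exactness.} Step~1 transforms the measure $a\nu$ into $(\bP a)\nu$. Step~2 multiplies this by $\lambda(a)/\bP a$, leaving $\lambda(a)\nu$.

\emph{Cost.} Let $\mathsf c(x)$ be the expected number of operations in one step of $\bP$ from $x$. By Wald's identity, step~2 takes at most $C(\mathsf c(X)+1)/\bP a(X)$ operations in expectation, given $X$. Integrating against $(\bP a)\nu$ cancels the denominator and gives $C(\nu(\mathsf c)+1)$. Since $a\le1$, the integrated cost of step~1 is at most the cost of $\bP^*$ from $\nu$. Lemma~\ref{lem:hit} bounds both terms.

Finally, if $\delta(a)\le1/2$, then $\nu(a)\ge1/8$. So $\rho(a)\ge1/16$ by \eqref{eq:compare}, and $\lambda(a)\ge c\Lambda^{-7}$.
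\end{proof}

\section{Proof of Theorem~\ref{thm:perfect}}\label{app:perfect}

\begin{proof}
Let $\phi(\omega)=\rho(x)/\nu(x)$. Since $x\sim\rho$ under $\QQ$, Theorem~\ref{thm:renyi} gives
\begin{equation}\label{eq:phi}
\E_\QQ[\phi]=\nu\bigl((\rho/\nu)^2\bigr)\ge1,\qquad \E_\QQ[\phi^2]=\nu\bigl((\rho/\nu)^3\bigr)\le2 .
\end{equation}
By Lemma~\ref{lem:weight} with $\epsilon=\Lambda^{-2}$,
\begin{equation}\label{eq:defect}
\E_\QQ[\delta(a_\omega)]\le(\QQ\otimes\nu)(\cW>1)+\nu(\BB^c)\le e^{-c\Lambda^2}.
\end{equation}

Consider one pass through the loop of Algorithm~\ref{alg:main}. By Lemma~\ref{lem:density} with $\mu=\rho$, the law of $(\omega,Y)$, restricted to the event that the completion procedure is called, is
\[
\phi(\omega)\,\QQ(d\omega)\;a_\omega(y)\,\nu(dy).
\]
Apply Theorem~\ref{thm:completion} for each fixed $\omega$. The pass returns a point of a set $A$ with probability
\[
\bar\lambda\,\nu(A),\qquad\text{where }\ \bar\lambda\coloneqq\E_\QQ[\phi\,\lambda(a_\omega)].
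\]
By \eqref{eq:phi}, \eqref{eq:defect} and Cauchy--Schwarz, $\E_\QQ[\phi\,\one\{\delta(a_\omega)\le1/2\}]\ge1/2$. Hence $\bar\lambda\ge c\Lambda^{-7}$. The passes are independent and identically distributed, so the algorithm terminates almost surely and its output has law $\nu$.

By Theorem~\ref{thm:completion} and the same two bounds, the expected number of operations spent on completion in one pass is at most
\[
\E_\QQ\Bigl[\phi\,\bigl(C\Lambda^2+D^C\delta(a_\omega)^{1/4}\bigr)\Bigr]\le C\Lambda^2+D^Ce^{-c\Lambda^2}\le C\Lambda^2 .
\]
Each operation uses $O(k/h)$ gradients and $O(1)$ values of $f$, and so does the rest of the pass. By Wald's identity, the expected totals are $O(\Lambda^2/\bar\lambda)=O(\Lambda^9)$ values of $f$ and $O(\Lambda^9k/h)$ gradients.
\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{FMMR00}
\small

\bibitem[AGT92]{AGT92} S.~Asmussen, P.~W. Glynn and H.~Thorisson. Stationarity detection in the initial transient problem. \emph{ACM Trans. Model. Comput. Simul.}, 2:130--157, 1992.

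\bibitem[ALPW24]{ALPW24} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.}, 34, 2024. arXiv:2211.08959.

\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[BM25]{BM25} N.~Bou-Rabee and M.~Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. \emph{Ann. Appl. Probab.}, 35, 2025.

\bibitem[BMW26]{BMW26} N.~Bou-Rabee, S.~Mitra and A.~Wibisono. Tail-sensitive KL and R\'enyi convergence of unadjusted Hamiltonian Monte Carlo via one-shot couplings. arXiv:2601.09019, 2026.

\bibitem[CCLZ26]{CCLZ26} F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906, 2026.

\bibitem[CCRZ26]{CCRZ26} F.~Chen, S.~Chewi, A.~Rakhlin and M.~S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.

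\bibitem[CE22]{CE22} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022.

\bibitem[CG23]{CG23} Y.~Chen and K.~Gatmiry. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724, 2023.

\bibitem[CV22]{CV22} Z.~Chen and S.~S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. \emph{Theory Comput.}, 18, 2022.

\bibitem[DM19]{DM19} A.~Durmus and \'E.~Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. \emph{Bernoulli}, 25:2854--2882, 2019.

\bibitem[Eld13]{Eld13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569, 2013.

\bibitem[FH12]{FH12} J.~M. Flegal and R.~Herbei. Exact sampling for intractable probability distributions via a Bernoulli factory. \emph{Electron. J. Stat.}, 6:10--37, 2012.

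\bibitem[Fil98]{Fil98} J.~A. Fill. An interruptible algorithm for perfect sampling via Markov chains. \emph{Ann. Appl. Probab.}, 8:131--162, 1998.

\bibitem[FMMR00]{FMMR00} J.~A. Fill, M.~Machida, D.~J. Murdoch and J.~S. Rosenthal. Extension of Fill's perfect rejection sampling algorithm to general chains. \emph{Random Structures Algorithms}, 17:290--316, 2000.

\bibitem[GLMP24]{GLMP24} A.~G\"obel, J.~Liu, P.~Manurangsi and M.~Pappik. Perfect sampling from rapid mixing. Preprint, 2024.

\bibitem[G{\L}R17]{GLR17} F.~B. Gon\c{c}alves, K.~{\L}atuszy\'nski and G.~O. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Braz. J. Probab. Stat.}, 31:732--745, 2017.

\bibitem[HJ19]{HJ19} J.~Heng and P.~E. Jacob. Unbiased Hamiltonian Monte Carlo with couplings. \emph{Biometrika}, 106:287--302, 2019.

\bibitem[Hub16]{Hub16} M.~Huber. Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.}, 25:577--591, 2016.

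\bibitem[Jar97]{Jar97} C.~Jarzynski. Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.}, 78:2690--2693, 1997.

\bibitem[LD{\L}14]{LDL14} A.~Lee, A.~Doucet and K.~{\L}atuszy\'nski. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770, 2014.

\bibitem[MG98]{MG98} D.~J. Murdoch and P.~J. Green. Exact sampling from a continuous state space. \emph{Scand. J. Statist.}, 25:483--502, 1998.

\bibitem[Obe26]{Obe26} S.~Oberd\"orster. High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305, 2026.

\bibitem[Ope26]{Ope26} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[OW26]{OW26} W.~Ou and X.~Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

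\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.

\bibitem[PW96]{PW96} J.~G. Propp and D.~B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms}, 9:223--252, 1996.

\bibitem[Rio09]{Rio09} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22:146--163, 2009.

\bibitem[SCC13]{SCC13} D.~A. Sivak, J.~D. Chodera and G.~E. Crooks. Using nonequilibrium fluctuation theorems to understand and correct errors in equilibrium and nonequilibrium simulations of discrete Langevin dynamics. \emph{Phys. Rev. X}, 3:011007, 2013.

\bibitem[SL19]{SL19} R.~Shen and Y.~T. Lee. The randomized midpoint method for log-concave sampling. In \emph{NeurIPS}, 2019.

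\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[ZAC26]{ZAC26} M.~S. Zhang, J.~M. Altschuler and S.~Chewi. Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741, 2026.

\end{thebibliography}

\end{document}
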